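# Finite-Sample Minimax Accuracy of Simultaneous Perturbation: Four Regimes and a Forced Cancellation of Mixed Derivatives

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A strongly convex loss in $p$ variables is to be minimized from $n$ noisy values. In asymptotic theory, the advantage of perturbing all variables at once depends on whether the mixed third derivatives happen to cancel. We show that a bounded Hessian forces cancellation at finite perturbation sizes, and we determine the resulting minimax error over all sequential procedures, up to constants. Assume that the Hessian is bounded above and below, that the third partial derivatives are bounded on $R^p$, and that the minimizer lies in $[-1,1]^p$. Then the optimal mean square error per coordinate has order $\min\{n^{-1/2},\ p^{1/5}n^{-3/5},\ (p/n)^{2/3}\}$ once $n$ exceeds a constant multiple of $p\log 2p$. The classical rate thus takes over only at $n\asymp p^7$. This is one case of a four-term formula that covers every integer smoothness $s\ge3$, an optional operator-norm bound on the $s$th derivative, and every interaction order, for $n$ above a threshold of order at most $p^{s/2}$.**

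## I. Introduction

We wish to find the minimizer $\theta^*$ of a loss $L:R^p\to R$ that can be measured only with noise. Finite difference stochastic approximation (FDSA) [10] uses $2p$ measurements for each estimate of the gradient $g=\nabla L$. Spall's simultaneous perturbation method (SPSA) [19] uses two. He showed that it can match the accuracy of FDSA with about $1/p$ of the data.

That conclusion carries a condition. For perturbations of size $c$, the leading bias of SPSA in coordinate $l$ is proportional to

$$c^2\Big(L^{(3)}_{lll}+3\sum_{i\ne l}L^{(3)}_{iil}\Big).\tag{1.1}$$

If the mixed terms share a sign, the advantage can disappear, and [19, Sec. IV] leaves the general comparison unresolved. Moreover, (1.1) is a limit at fixed $p$, and the experiments in [19, Sec. V] suggest that the asymptotics set in slowly. We therefore ask how much any method can save at a given dimension and a given budget.

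The dependence on $n$ alone is classical [8], [16]. The dependence on $p$ is known in several cases.

- With only a bounded Hessian, the minimax mean square error (MSE) has order $p/\sqrt n$ [18], [2].
- With a bounded operator norm for the $s$th derivative, it has order $(p^2/n)^{(s-1)/s}$ for large $n$. The upper bound is in [1], and matching lower bounds appeared recently in [22] and [13].
- The order is $pn^{-(s-1)/s}$ for additive losses [3], and, with $s=3$, for Hessians that are Lipschitz in Frobenius norm [21].

The hypothesis in [19] is weaker than these smoothness conditions, since it bounds the third derivatives one at a time. For gradient estimation under a hypothesis of that type, the bounds in [12] differ by a power of $p$.

Our result treats entrywise bounds, operator-norm bounds and partial separability together. Suppose that $L$ is a sum of unknown functions of at most $m$ variables each, and put $K=\min(m^2,p)$. The choice $m=p$ imposes nothing. Let the third partial derivatives be bounded by one and their operator norm by $M\in[1,\infty]$. Under the conditions and in the range of $n$ given in Section III, the minimax MSE per coordinate has order

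$$\min\left\{\frac1{n^{1/2}},\ \ \frac{K^{1/5}}{n^{3/5}},\ \ \Big(\frac{p^{1/6}(MK)^{1/3}}{n}\Big)^{2/3},\ \ \Big(\frac Kn\Big)^{2/3}\right\}.\tag{1.2}$$

The main contribution is the two middle terms, together with the proof that no fifth term exists. For unstructured losses with $M=\infty$, the second term improves on all the bounds above throughout $p^2\ll n\ll p^7$.

The middle terms come from a Landau–Kolmogorov inequality for the Laplacian. Its proof uses symmetrization and Markov's inequality, as Nisan and Szegedy [15] and Filmus et al. [9] do for functions on the discrete cube. The lower bound uses a family of losses suggested by the complex-phase form of Grover's algorithm due to Kothari and O'Donnell [11]. No quantum theory is needed to verify it.

Section II describes the algorithm. Section III states and proves the main theorem. Section IV compares the result with FDSA, Section V treats unknown $m$, and Section VI lists what remains open.

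## II. The Algorithm and Two Gradient Approximations

A measurement at $x$ returns $L(x)+\epsilon$. Given the past, the point $x$ and the algorithm's randomization, $\epsilon$ has mean zero and variance at most $\sigma^2>0$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum of a function's absolute value, $e_l$ for a coordinate vector, and $\partial_u$ for differentiation along $u$. Fix an integer $s\ge3$.

A function has *order at most $m$* if it is a sum of functions that each depend on at most $m$ coordinates. Nothing is assumed about the number or size of the summands. By inclusion–exclusion, this is equivalent to the vanishing of all mixed differences in $m+1$ distinct coordinates. The property is therefore preserved by linear combinations and integrals of translates.

Let $\Pi$ be the projection onto $\Theta=[-1,1]^p$ and let $N=\lfloor n/4\rfloor$. Starting at $\hat\theta_0=0$, we take $2N$ steps of

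$$\hat\theta_{k+1}=\Pi\big(\hat\theta_k-a_k\hat g(\hat\theta_k)\big),\qquad a_k=\frac{2}{\mu\,[k_0+\max(k-N,0)]}.\tag{2.1}$$

Here $\mu$ is the strong convexity constant and $k_0$ is given in Lemma 4. Each step uses fresh randomization and two measurements $y^{(+)},y^{(-)}$. There are two choices of $\hat g$, both with a size parameter $c>0$.

*Dense approximation:* Let $d$ be the least integer with $\alpha\equiv(1-2/s)^d<1/s$. Draw $j$ uniformly from $\{1,\dots,d\}$ and draw $Z\sim N(0,I)$. Measure at $\theta\pm c\sqrt j\,Z$ and set

$$\hat g(\theta)=d\,(-1)^{j-1}\binom dj\,\frac{y^{(+)}-y^{(-)}}{2c\sqrt j}\,Z.\tag{2.2}$$

This is Gaussian smoothing [14] combined with Richardson extrapolation.

*Sparse approximation:* Put $r=c\sqrt K$ and draw $\rho$ uniformly from $[-1,1]$. As in [16], fix an odd polynomial $\kappa$ with $E\rho\kappa(\rho)=1$ and $E\rho^j\kappa(\rho)=0$ for $2\le j<s$. Measure at $\theta\pm r\rho\Delta$ and set

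$$\hat g(\theta)=\kappa(\rho)\,W\,\frac{y^{(+)}-y^{(-)}}{2r}\,\Delta.\tag{2.3}$$

If $m^2>p$, then $W=p$ and $\Delta$ is a uniformly chosen coordinate vector.

If $m^2\le p$, define the polynomial $U_b$ of degree $b-1$ by $U_b(\sin^2\phi)=\sin((2b-1)\phi)/\sin\phi$. With $b=3m-2$ and $1\le j\le b$, put

$$q_j=\sin^2\frac{(2j-1)\pi}{4b-2},\qquad w_j=\Big(\frac{U_m(q_j)}{2m-1}\Big)^2\prod_{i\ne j}\frac{q_i}{q_i-q_j},\qquad S_\pm=\sum_j|w_j|\,q_j^{\pm1/2}.$$

Choose $j$ with probability $|w_j|q_j^{-1/2}/S_-$ and set $W=\operatorname{sgn}(w_j)S_-q_j^{-1/2}$. Let the entries of $\Delta$ be independent, equal to $1$ or $-1$ with probability $q_j/2$ each and zero otherwise. These weights extrapolate to zero density of perturbed coordinates. Extrapolation in an inclusion probability has been used for causal inference in [6].

## III. Bias, Mean Square Error, and Minimax Optimality

Let $0<2\mu\le\Lambda$, $0<A\le M\le\infty$ with $A$ finite, and $1\le m\le p$. The following conditions are imposed on all of $R^p$.

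**A1:** $L$ is $C^s$, its Hessian satisfies $\mu I\le H\le\Lambda I$, and $\theta^*\in\Theta$.

**A2:** Every partial derivative of order $s$ is at most $A$ in absolute value.

**A3:** $|\partial_u^sL|\le M$ for every unit vector $u$.

**A4:** $L$ has order at most $m$.

*Remarks on the conditions:* A3 is vacuous when $M=\infty$, and A4 is vacuous when $m=p$. For $s=3$, A2 is a global version of the derivative bound in [19, Lemma 1].

Put $\bar A=AK^{(s-2)/2}$ and $\beta=\min(\beta_1,\beta_2,\beta_3,\beta_4)$, where

$$\begin{aligned}\beta_1(c)&=\Lambda c, &\beta_2(c)&=(\Lambda\bar A)^{1/2}c^{s/2},\\ \beta_3(c)&=p^{1/2-1/s}M^{1/s}\bar A^{1-1/s}c^{s-1},\quad&\beta_4(c)&=K^{1/2}\bar Ac^{s-1}.\end{aligned}\tag{3.1}$$

Let $c_n$ solve $c\beta(c)=\sigma/\sqrt n$. Since $\beta$ is increasing,

$$Q_n(m)\equiv\frac{p\,\beta(c_n)^2}{\mu^2}=\frac p{\mu^2}\min_{c>0}\max\Big\{\beta(c)^2,\frac{\sigma^2}{nc^2}\Big\}.\tag{3.2}$$

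Let $R_n=\inf\sup E\|\hat\theta-\theta^*\|^2$. The supremum is over losses satisfying A1–A4 and admissible noises. The infimum is over all sequential, possibly randomized procedures that take $n$ measurements anywhere in $R^p$.

***Theorem 1:*** There are constants $C_*$, depending only on $s$ and $\Lambda/\mu$, and $C_0$, depending only on $s,\mu,\Lambda,A,\sigma$, such that

$$C_*^{-1}Q_n(m)\le R_n\le C_*Q_n(m)$$

whenever

$$n\ge n_0\equiv C_0\max\{p\log2p,\ K(p/K)^{s/2}\}.\tag{3.3}$$

The upper bound is Proposition 1 and the lower bound is Proposition 2. In this section $C$ denotes a constant that depends only on $s$ and may change from line to line.

We use the following classical inequalities; see [7] for the first two and [5] for the third.

- *Markov:* A polynomial of degree at most $m$ satisfies $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$.
- *Landau–Kolmogorov:* On the real line, $\|\Psi''\|_\infty\le C\|\Psi\|_\infty^{1-2/s}\|\Psi^{(s)}\|_\infty^{2/s}$.
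- *Poincaré:* $\operatorname{var}f(Z)\le E\|\nabla f(Z)\|^2$ for standard normal $Z$. The same holds for independent symmetric signs, with each partial derivative replaced by half the change under a sign flip.

### A. The Bias of the Dense Approximation

Write $Pf(\theta)=Ef(\theta+cZ)$, $T=I-P$, and $B=p\bar Ac^s$.

*Lemma 1:* Let $f$ be a bounded $C^s$ function of order at most $m$, with $|\partial_l^sf|\le A$ for all $l$. Then

$$\Big\|\sum_l\partial_l^2f\Big\|_\infty\le C(K\|f\|_\infty)^{1-2/s}(pA)^{2/s},\qquad \frac{\|Tf\|_\infty}B\le C\Big(\frac{\|f\|_\infty}B\Big)^{1-2/s}.\tag{3.4}$$

*Proof:* Fix a point $x$ and signs $\delta_l=\pm1$, and let

$$\Psi(\tau)=\sum_l\big[f(x+\tau\delta_le_l)-f(x)\big].$$

Clearly $|\Psi|\le2p\|f\|_\infty$.

For a second bound, move each coordinate $x_l$ by $\tau\delta_l$ independently with probability $q$. The expected value of $f$ at the resulting point is a polynomial in $q$ of degree at most $m$. It is bounded by $\|f\|_\infty$ on $[0,1]$, and its derivative at zero is $\Psi(\tau)$. Markov's inequality gives $|\Psi|\le2m^2\|f\|_\infty$.

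Thus $\|\Psi\|_\infty\le2K\|f\|_\infty$, while $\|\Psi^{(s)}\|_\infty\le pA$. The Landau–Kolmogorov inequality now bounds $\|\Psi''\|_\infty$. Since $\Psi''(0)=\sum_l\partial_l^2f(x)$, the first claim follows. The heat equation gives $\|Tf\|_\infty\le\frac12c^2\|\sum_l\partial_l^2f\|_\infty$, and $c^2K^{1-2/s}(pA)^{2/s}=B^{2/s}$. This proves the second claim. Q.E.D.

The loss itself is unbounded. We will apply Lemma 1 to its components at different wavelengths along one direction, whose sizes are controlled by A1 or A3.

*Lemma 2:* Under A1–A4, approximation (2.2) satisfies, at every $\theta$,

$$\|E\hat g-g\|\le C\sqrt p\,\min(\beta_1,\beta_2,\beta_3)(c),\qquad E\|\hat g\|^2\le Cp\big(\|g\|^2+p\Lambda^2c^2+\sigma^2/c^2\big).$$

*Proof:* Gaussian integration by parts gives

$$E\hat g=\sum_{j=1}^d(-1)^{j-1}\binom dj\nabla P^jL=g-T^dg.$$

By A1, $\|Tg\|\le\Lambda c\sqrt p$ everywhere. Each further application of $T$ at most doubles a uniform bound. This gives the bound with $\beta_1$.

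Next fix a unit vector $u$. Let $(\nu,G)$ be $(2,\Lambda)$ or, if $M<\infty$, $(s,M)$. In either case $|\partial_u^\nu L|\le G$. Choose a smooth compactly supported $\chi$ with integral one and vanishing moments of orders $1,\dots,s-1$. Define

$$L_h(\theta)=\int L(\theta+h\tau u)\chi(\tau)\,d\tau,\qquad f_h=h\,\partial_u(L_h-L_{2h}).$$

Taylor's theorem gives $\|\partial_u(L-L_h)\|_\infty\le CGh^{\nu-1}$, and hence $\|f_h\|_\infty\le CGh^\nu$. Also,

$$h\,\partial_uL_h(\theta)=-\int L(\theta+h\tau u)\chi'(\tau)\,d\tau.\tag{3.5}$$

Therefore $f_h,Tf_h,\dots,T^{d-1}f_h$ all have order at most $m$ and pure $s$th partial derivatives bounded by $CA$. Applying Lemma 1 $d$ times yields

$$\|T^df_h\|_\infty\le CB\,(Gh^\nu/B)^\alpha.$$

Define $\ell$ by $G\ell^\nu=B$. For every $J$,

$$T^d\partial_uL=T^d\partial_u(L-L_\ell)+\sum_{j=0}^{J-1}\frac{T^df_{2^j\ell}}{2^j\ell}+\partial_u(T^dL)_{2^J\ell}.$$

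Since $|TL|\le\Lambda pc^2/2$, the function $T^dL$ is bounded. Formula (3.5), applied to $T^dL$, shows that the last term tends to zero as $J\to\infty$. Because $\nu\alpha<1$,

$$|T^d\partial_uL|\le\frac{CB}\ell\Big(1+\sum_{j\ge0}2^{j(\nu\alpha-1)}\Big)\le C\,G^{1/\nu}B^{1-1/\nu}.$$

For the two choices of $(\nu,G)$, the right side is $C\sqrt p\,\beta_2$ and $C\sqrt p\,\beta_3$. As $u$ was arbitrary, the bias bound follows.

For the second moment, put $h=c\sqrt j$ and

$$X(Z)=L(\theta+hZ)-L(\theta-hZ)-2hg^TZ.$$

Then $\|\nabla X\|\le2\Lambda h^2\|Z\|$ and $|X|\le\Lambda h^2\|Z\|^2$. The function $\|Z\|X(Z)$ is odd, so it has mean zero, and its gradient has norm at most $3\Lambda h^2\|Z\|^2$. The Poincaré inequality gives $E\|Z\|^2X^2\le9\Lambda^2h^4p(p+2)$. Finally, $E\|Z\|^2(g^TZ)^2=(p+2)\|g\|^2$, and the noise contributes at most $Cp\sigma^2/c^2$. Q.E.D.

### B. The Bias of the Sparse Approximation

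*Lemma 3:* Under A1, A2 and A4, approximation (2.3) satisfies, at every $\theta$,

$$\|E\hat g-g\|\le C\sqrt p\,\beta_4(c),\qquad E\|\hat g\|^2\le Cp\big(\|g\|^2+pK\Lambda^2c^2+\sigma^2/c^2\big).$$

*Proof:* Put $h=r\rho$ and $\Gamma_l(x)=[L(x+he_l)-L(x-he_l)]/2$. We will show that

$$E(\hat g_l\mid\rho)=\kappa(\rho)\Gamma_l(\theta)/r.\tag{3.6}$$

Taylor's theorem and the moment conditions on $\kappa$ then give $|E\hat g_l-g_l|\le CAr^{s-1}=C\beta_4$.

If $m^2>p$, (3.6) is immediate. The second moment bound follows from $|\Gamma_l(\theta)|\le r(|g_l|+\Lambda r)$ and $r^2=pc^2$.

Now let $m^2\le p$. The numbers $w_j'=\prod_{i\ne j}q_i/(q_i-q_j)$ are the Lagrange weights for evaluation at zero, and they have signs $(-1)^{j-1}$. Since $U_b(q_j)=(-1)^{j-1}q_j^{-1/2}$,

$$\sum_j|w_j'|q_j^{-1/2}=U_b(0)=6m-5.$$

On $[0,1]$ we have $|U_m(q)|\le\min(2m-1,q^{-1/2})$. Hence

$$S_-\le6m,\qquad S_+\le3/m.\tag{3.7}$$

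If a polynomial $\Phi$ has degree below $m$, then $\Phi U_m^2$ has degree below $b$. It follows that $\sum_jw_j\Phi(q_j)=\Phi(0)$.

Let $\Delta^{(l)}$ be $\Delta$ with entry $l$ set to zero. Given $\rho$, at density $q$,

$$E\,\Delta_l\big[L(\theta+h\Delta)-L(\theta-h\Delta)\big]=2q\,E\,\Gamma_l(\theta+h\Delta^{(l)}).$$

Summands of $L$ that omit coordinate $l$ cancel in $\Gamma_l$. Each remaining summand involves at most $m-1$ other coordinates. The last expectation is therefore a polynomial in $q$ of degree below $m$, and it equals $\Gamma_l(\theta)$ at zero. This proves (3.6).

For the second moment, condition on $\rho$, $j$ and the support $S$ of $\Delta$. The difference $X=L(\theta+h\Delta)-L(\theta-h\Delta)$ is odd in the signs. By A1,

$$|\Gamma_l(\theta+h\Delta^{(l)})|\le r\big(|g_l(\theta+h\Delta)|+2\Lambda r\big),\qquad\|g(\theta+h\Delta)-g(\theta)\|^2\le\Lambda^2r^2|S|.$$

The Poincaré inequality for signs thus bounds the conditional mean of $X^2$ by $Cr^2(\sum_{l\in S}g_l^2+\Lambda^2r^2|S|)$. At density $q$,

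$$E|S|=pq,\qquad E|S|^2\le pq(1+pq),\qquad E\Big[|S|\sum_{l\in S}g_l^2\Big]\le q(1+pq)\|g\|^2.$$

Since $Eq_j=S_+/S_-$, we obtain

$$E\|\hat g\|^2\le C(S_-^2+pS_-S_+)(\|g\|^2+p\Lambda^2r^2)+CS_-^2p\sigma^2/r^2.$$

Now use (3.7), $m^2\le p$ and $r=mc$. Q.E.D.

### C. The Mean Square Error of the Iterate

The next lemma is a standard calculation.

*Lemma 4:* Assume A1. Suppose that $\|E\hat g-g\|\le b_0$ and $E\|\hat g\|^2\le C_1p\|g\|^2+V$ at every $\theta$, where $C_1\ge1$. Take $k_0=\lceil4C_1p\Lambda/\mu\rceil$. If $N\ge k_0$, then

$$E\|\hat\theta_{2N}-\theta^*\|^2\le e^{-2N/k_0}\|\hat\theta_0-\theta^*\|^2+\frac{4b_0^2}{\mu^2}+\frac{6V}{\mu^2N}.$$

If the projection is omitted, the same bound holds for any $\theta^*\in R^p$.

*Proof:* Let $z=\theta-\theta^*$. By A1, $g^Tz\ge\mu\|z\|^2$ and $\|g\|^2\le\Lambda g^Tz$. Also $a_kC_1p\Lambda\le1/2$ and $2b_0\|z\|\le\mu\|z\|^2/2+2b_0^2/\mu$. Projection does not increase the distance to $\theta^*$. Hence $u_k=E\|\hat\theta_k-\theta^*\|^2$ satisfies

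$$u_{k+1}\le(1-\mu a_k)u_k+2a_kb_0^2/\mu+a_k^2V.$$

The first $N$ steps give $u_N\le e^{-2N/k_0}u_0+2b_0^2/\mu^2+2V/(\mu^2k_0)$. For the later steps, multiply the recursion by $t(t-1)$, where $t=k_0+k-N$, and sum. This gives

$$u_{2N}\le(k_0/N)^2u_N+2b_0^2/\mu^2+4V/(\mu^2N).$$

Combining the two bounds proves the claim. Q.E.D.

*Proposition 1:* Assume A1–A4 and (3.3). Run (2.1) with $c=c_n$, using (2.3) if $\beta_4$ is strictly the smallest term at $c_n$ and (2.2) otherwise. Then $E\|\hat\theta_{2N}-\theta^*\|^2\le CQ_n(m)$.

*Proof:* The term $\beta_2$ is the geometric mean of $\Lambda c$ and $\bar Ac^{s-1}$. Since $M\ge A$ and $p\ge K\ge1$, both $\beta_3$ and $\beta_4$ are at least $\bar Ac^{s-1}$. Thus

$$\beta(c)\ge\min(\Lambda c,\bar Ac^{s-1}).\tag{3.8}$$

We first show that the middle term in each second moment bound is at most $\sigma^2/c^2$ when $C_0$ is large. In the dense case, (3.8) leaves two possibilities.

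- If $\Lambda c^2\le\sigma/\sqrt n$, then $p\Lambda^2c^4\le\sigma^2$ because $n\ge p$.
- If $\bar Ac^s\le\sigma/\sqrt n$, then (3.3) gives $(pc^4)^{s/2}\le\sigma^2/(A^2C_0)$.

In the sparse case $c^{2s}=\sigma^2/(A^2K^{s-1}n)$, and (3.3) gives $(pKc^4)^{s/2}\le\sigma^2/(A^2C_0)$.

Lemma 4 therefore applies with $b_0^2=Cp\beta(c)^2$ and $V=Cp\sigma^2/c^2$. Its last two terms are at most $CQ_n(m)$.

The inequalities just proved also give $c^2\le\sigma/\Lambda$, so $Q_n(m)\ge p\sigma\Lambda/(\mu^2n)$. The first term in Lemma 4 is at most $pe^{-2N/k_0}$. This is smaller still when $n\ge C_0p\log2p$ and $C_0$ is large. Q.E.D.

### D. A Lower Bound for All Sequential Procedures

We need a function of low order that has a prescribed slope at the origin but reveals little about that slope at any single point.

*Lemma 5:* For each $t\in(0,1]$ there is a $C^s$ function $F:R^p\to R$ of order at most $m$, invariant under permutations of the coordinates, with the following properties.

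i) $\partial_lF(0)=t$ for every $l$.

ii) For all $x,u\in R^p$ and $2\le\nu\le s$,
$$|\partial_u^\nu F(x)|\le C\Big[\frac pK\Big(\frac{tK\|u\|_1}p\Big)^\nu+\|u\|^\nu\Big].$$

iii) If $x^l$ denotes $x$ with coordinate $l$ negated, then $\sum_l[F(x)-F(x^l)]^2\le Ct^2p/K$ for all $x$.

*Proof:* Let $m'=\min(m,\lfloor\sqrt p\rfloor)$ and $\lambda=2m'$, so that $K\le\lambda^2\le4K$. Write $\xi_l=\sin x_l$ and $\mathrm i=\sqrt{-1}$. For $\operatorname{Re}z>0$ and real $y$, define

$$\varphi(z,y)=\frac{z+\mathrm i\lambda^2y}{1+\mathrm izy},\qquad D(z,x)=\frac1p\sum_l\Big[\frac{1+t}2\varphi(z,\xi_l)+\frac{1-t}2\varphi(z,-\xi_l)\Big].$$

The fraction $\varphi$ is a rescaled form of the resolvent of the phase rotation in [11]. Direct calculation gives

$$\varphi(\lambda,y)=\lambda,\qquad\operatorname{Re}\varphi=\frac{(1+\lambda^2y^2)\operatorname{Re}z}{|1+\mathrm izy|^2},\qquad\partial_y\varphi=\frac{\mathrm i(\lambda^2-z^2)}{(1+\mathrm izy)^2}.\tag{3.9}$$

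In particular, with $Y=1+K\|\xi\|^2/p$,

$$|D(z,x)|\ge\frac Y{4|z|^2}\qquad\text{for }\operatorname{Re}z\ge1.\tag{3.10}$$

Let $J\ge4$ be an integer depending only on $s$, to be fixed below. Set

$$\mathcal I(x)=\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}\Big(\frac{\lambda+z}{\lambda-z}\Big)^{m'+1}\frac{dz}{z^JD(z,x)}.$$

On this line the first factor has modulus at most $[(\lambda+1)/(\lambda-1)]^{m'+1}\le e^4$.

*Order.* By (3.10) we may close the contour to the right, where the only pole is $z=\lambda$. The residue is a linear combination of the $z$-derivatives of $1/D$ at $\lambda$ up to order $m'$. Since $D(\lambda,x)=\lambda$ for every $x$, the residue is a polynomial of degree at most $m'$ in the functions $\partial_z^jD(\lambda,x)$. These functions are additive in $x$, so $\mathcal I$ has order at most $m'$.

*Slope.* We have $D(z,0)=z$ and $\partial_lD(z,0)=\mathrm it(\lambda^2-z^2)/p$. Differentiate under the integral, as the estimates below permit, and close the contour to the left. This gives

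$$\partial_l\mathcal I(0)=-\mathrm it\lambda^2\gamma/p,$$

where $\gamma$ is the coefficient of $z^{J+1}$ in $(1+z/\lambda)^{m'+2}(1-z/\lambda)^{-m'}$. Both factors have nonnegative coefficients, so

$$\gamma\ge\frac{(m'/\lambda)^{J+1}}{(J+1)!}=\frac{2^{-J-1}}{(J+1)!}.$$

Define $F=-p(\lambda^2\gamma)^{-1}\operatorname{Im}\mathcal I$. Then i) holds, and the normalizing factor is at most $Cp/K$.

*Derivatives.* Write $X\prec X'$ if $|X|\le C|z|^CX'$ on the line $\operatorname{Re}z=1$, with $C$ independent of $J$. On that line,

$$|1+\mathrm izy|\ge|z|\operatorname{Re}(1/z)=1/|z|.$$

Hence (3.9) gives $\partial_y^j\varphi\prec K$ for $1\le j\le s$.

Split the $l$th summand of $D$ into its odd and even parts in $\xi_l$. The odd part carries the factor $t$, and the derivative of the even part vanishes at $\xi_l=0$. Therefore $\partial_lD\prec(K/p)(t+|\xi_l|)$.

Put $\zeta=tK\|u\|_1/p$. Using the Cauchy–Schwarz inequality, (3.10) and $\sqrt{K/p}\,\|\xi\|\le Y$, we get

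$$\frac{\partial_uD}D\prec\zeta+\sqrt{\frac Kp}\,\|u\|,\qquad\frac{\partial_u^jD}D\prec\frac Kp\|u\|^j\quad(2\le j\le s).$$

The derivative $\partial_u^\nu(1/D)$ equals $1/D$ times a fixed linear combination of products of these ratios, each product having total order $\nu$. There are two cases.

- If $\zeta\ge\|u\|$, every product is $\prec\zeta^\nu$.
- If $\zeta<\|u\|$, a product that contains a factor with $j\ge2$ is $\prec(K/p)\|u\|^\nu$. The remaining product is $\prec\zeta^\nu+(K/p)^{\nu/2}\|u\|^\nu$.

In both cases $\partial_u^\nu(1/D)\prec\zeta^\nu+(K/p)\|u\|^\nu$ for $2\le\nu\le s$.

*Sign changes.* Negating $x_l$ leaves $Y$ unchanged, and $D(z,x)-D(z,x^l)\prec tK|\xi_l|/p$. Thus

$$\frac1{D(z,x)}-\frac1{D(z,x^l)}\prec\frac{tK|\xi_l|}{pY^2}.$$

Now fix $J$ so that it exceeds by two every power of $|z|$ implicit in these estimates. Integration gives ii), and also $|F(x)-F(x^l)|\le Ct|\xi_l|/Y^2$. Since $\|\xi\|^2/Y^4\le p/K$, iii) follows. Q.E.D.

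*Proposition 2:* Let the noise be independent $N(0,\sigma^2)$ and let $n\ge\Lambda^2\sigma^2/\mu^4$. Every procedure has MSE at least $Q_n(m)/C_*$ on some loss satisfying A1–A4.

*Proof:* Write $c=c_n$, $\beta=\beta(c)$ and $r=c\sqrt K$. Put

$$a=\min(\Lambda r^2,Ar^s),\qquad t=\frac{\beta r}a,\qquad B'=\frac{pa}K=p\min(\Lambda c^2,\bar Ac^s).$$

We claim that

$$t\le1,\qquad p\beta^2\le\Lambda B',\qquad(\sqrt p\,\beta)^s\le M(B')^{s-1}.\tag{3.11}$$

The first inequality follows from $\beta\le\min(\beta_1,\beta_4)$, and the second from $\beta\le\min(\beta_1,\beta_2)$. If $a=Ar^s$, the third is the statement $\beta\le\beta_3$. Otherwise $\Lambda\le Ar^{s-2}\le M(c\sqrt p)^{s-2}$, and the third follows from $\beta\le\Lambda c$.

Take $F$ from Lemma 5. For $v\in\{-1,1\}^p$ and a constant $\eta\in(0,1]$, define

$$L_v(\theta)=\frac{3\mu}4\|\theta\|^2+\eta a\,F(v_1\theta_1/r,\dots,v_p\theta_p/r).$$

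By ii) and $\|u\|_1\le\sqrt p\,\|u\|$, the $\nu$th derivative of the second term along a unit vector is at most

$$C\eta\big[(\sqrt p\,\beta)^\nu(B')^{1-\nu}+ar^{-\nu}\big].$$

By (3.11), this is at most $2C\eta\Lambda$ for $\nu=2$ and at most $2C\eta M$ for $\nu=s$. Since $t\le1$ and $K\le p$, ii) also gives $|\partial_u^sL_v|\le C\eta A\|u\|_1^s$. By polarization, every partial derivative of order $s$ is then at most $C\eta A$.

Choose $\eta$ small, in terms of $s$ and $\Lambda/\mu$ only. Then A2–A4 hold and $\mu I\le H\le2\mu I$.

Permutation symmetry and strict convexity show that the minimizer of $L_v$ is $-\tau v$, with $\tau$ independent of $v$. By i), $\nabla L_v(0)=\eta\beta v$. The Hessian bounds then give

$$\eta\beta/(2\mu)\le\tau\le\eta\beta/\mu.$$

Also $\beta^2\le\Lambda c\beta=\Lambda\sigma/\sqrt n\le\mu^2$. Thus $\tau\le1$, and A1 holds.

We finish with Assouad's argument [20]. Let $P_v$ be the law of the whole experiment under $L_v$. The chain rule for Kullback–Leibler divergence and iii) give, for any sequential design,

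$$\sum_l\mathrm{KL}(P_v,P_{v^l})\le\frac{Cn\eta^2a^2t^2p}{\sigma^2K}=\frac{C\eta^2np\beta^2c^2}{\sigma^2}=C\eta^2p.$$

Reduce $\eta$ so that $C\eta^2\le1/2$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_v$ and $P_{v^l}$, averaged over $v$ and $l$, is at most $1/2$.

For uniformly distributed $v$, any procedure therefore gets at least $p/4$ signs of $\theta^*$ wrong in expectation. Each wrong sign costs at least $\tau^2$. The MSE is at least $\eta^2p\beta^2/(16\mu^2)$. Q.E.D.

This completes the proof of Theorem 1.

## IV. Efficiency Relative to Finite Differences

Take $s=3$ and hold $\mu,\Lambda,A,\sigma$ fixed. Solving (3.2) term by term gives (1.2). Every statement about an attainable error in this section is subject to (3.3).

*The size of the saving:* Let $\varepsilon$ be a small target for the root mean square error per coordinate. On additive losses, FDSA splits into $p$ scalar procedures with $n/p$ measurements each. By Proposition 2 in dimension one, it needs order $p\varepsilon^{-3}$ measurements in the worst case. This matches its usual upper bound. Table I compares that cost with the best possible.

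**TABLE I.** Orders of magnitude for $s=3$, $M=\infty$ and $K=\min(m^2,p)$

| Accuracy | Least number of measurements | Saving over FDSA |
|---|---|---|
| $\varepsilon\ge K^{-1/2}$ | $\varepsilon^{-4}$ | $p\varepsilon$ |
| $K^{-2}\le\varepsilon\le K^{-1/2}$ | $K^{1/3}\varepsilon^{-10/3}$ | $p(\varepsilon/K)^{1/3}$ |
| $\varepsilon\le K^{-2}$ | $K\varepsilon^{-3}$ | $p/K$ |

The middle row covers $K^2\lesssim n\lesssim K^7$. An analysis that fixes $p$ and lets $n\to\infty$ sees only the last row, where unstructured losses allow no saving. Yet at every budget from order $p^2$ to order $p^7$, the saving is $(p^7/n)^{1/10}$, with no assumption on the signs in (1.1). For general $s$, the middle rate per coordinate is $K^{(s-2)/(s+2)}n^{-s/(s+2)}$.

*Lipschitz Hessians:* Take $M=A$, which is the standard Lipschitz Hessian class. For large $n$, the MSE per coordinate has order $(G/n)^{2/3}$, where

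$$G=\min\{m^2,\ p^{1/6}m^{2/3},\ p^{1/2}\}.$$

The saving is $p/G$. Here the cancellation persists in the limit, with transitions at $m\asymp p^{1/8}$ and $m\asymp p^{1/2}$. The endpoints $m=1$ and $m=p$ recover the rates of [3] and of [1], [22], [13].

*Unknown coordinates:* Approximation (2.2) is rotation invariant. Lemma 2 therefore remains valid if A2 and A4 hold only in some unknown orthonormal basis. When one of $\beta_1,\beta_2,\beta_3$ is smallest at $c_n$, Theorem 1 holds for this larger class as well. In those regimes, knowing the basis is worth at most a constant factor.

*The original Bernoulli approximation:* Sadegh and Spall [17] showed that symmetric signs are asymptotically the best perturbations for SPSA. Our argument gives a finite-$c$ bound for that choice. Under A1, A2 and A4 with $s=3$, the approximation in [19, (2.2)] satisfies

$$\|E\hat g-g\|\le C\sqrt p\,\min\{\Lambda c,\ (\Lambda A)^{1/2}K^{1/4}c^{3/2},\ Apc^2\}.\tag{4.1}$$

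To see this, redefine $Pf(\theta)=Ef(\theta+c\delta)$ with independent symmetric signs $\delta_l$, and take $x=\theta+c\delta$ in the proof of Lemma 1. Flipping one sign at a time shows that

$$\frac{d}{dc}Pf(\theta)=E\Psi'(0)=\tfrac12E[\Psi'(0)-\Psi'(-2c)].$$

Thus (3.4) holds for this $P$. The proof of Lemma 2 then applies with $d=1$ and $\nu=2$, because $\nu\alpha=2/3<1$. It bounds $\|Tg\|$ by the first two terms of (4.1). Perturbing the coordinates one at a time gives the third.

Finally, $E\hat g_l-Pg_l$ is the mean error of the trapezoidal rule for averaging $g_l$ over a coordinate interval of length $2c$. Its size is at most $C\min(\Lambda c,Ac^2)$, which is absorbed in (4.1).

The middle term of (4.1) is the forced cancellation. The mixed derivatives in (1.1) can produce a bias of order $pc^2$ in every coordinate only while $c\lesssim p^{-3/2}$.

## V. Unknown Interaction Order

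Proposition 1 uses $m$ to choose $c$ and the gradient approximation. This knowledge can be dropped, because comparing two candidates along a line costs much less than producing them.

*Proposition 3:* Let $s,\mu,\Lambda,A,M,\sigma$ be known, and let $n\ge C_0'p^{s/2}\log^2(2p)$. There is one procedure such that, for every $m$ and every loss satisfying A1–A4,

$$E\|\hat\theta-\theta^*\|^2\le C_*'\min\{\log^2(2m)\,Q_n(m),\ Q_n(p)\}.$$

The constants $C_0'$ and $C_*'$ have the same dependences as $C_0$ and $C_*$.

*Proof:* Let $J$ be the least nonnegative integer with $4^J\ge p$. For $0\le j<J$, put $m_j=2^j$ and $n^{(j)}=\lfloor n/(8(j+1)^2)\rfloor$. Put $m_J=p$ and $n^{(J)}=\lfloor n/2\rfloor$. For large $C_0'$, each budget satisfies (3.3). Let $z_j$ be the output of Proposition 1 with order $m_j$ and budget $n^{(j)}$.

Set $x_J=z_J$. For $j=J-1,\dots,0$, obtain $x_j$ by running the scalar algorithm on a line through $z_j$ and $x_{j+1}$. Start it at $z_j$, omit the projection, and use $n^{(j)}$ new measurements. Return $x_0$. The total number of measurements is at most $n(1/2+\pi^2/24)<n$.

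On any line, the $s$th derivative of $L$ is at most $Ap^{s/2}$. The scalar version of (3.2) is therefore

$$\mathcal E_n=\mu^{-2}\min_c\max\big\{\min(\Lambda c,Ap^{s/2}c^{s-1})^2,\ \sigma^2/(nc^2)\big\}.$$

Evaluate this at $c=c_nK^{1/(2s)}/\sqrt p$. Using (3.8), $\bar A\ge A\sqrt K$ and $p\ge\sqrt K$, we obtain

$$\mathcal E_n\le K^{-1/s}Q_n(m)\quad\text{for every }m.\tag{5.1}$$

By A1, the squared distance from $z_j\in\Theta$ to the minimizer on the line is at most $4p\Lambda/\mu$. Our budgets make the exponential term in Lemma 4 negligible. Increasing $A$ only helps in the other inequalities of Proposition 1. Each line search thus has MSE at most $C\mathcal E_{n^{(j)}}$.

Both $n\mathcal E_n$ and $nQ_n$ are nondecreasing in $n$. It follows that

$$EL(x_j)\le E\min\{L(z_j),L(x_{j+1})\}+C\Lambda(j+1)^2\mathcal E_n.$$

Consequently, for every $j\le J$,

$$EL(x_0)\le EL(z_j)+C\Lambda(j+1)^3\mathcal E_n.$$

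By (5.1), the last term is at most $C\Lambda Q_n(m_j)$.

If $j<J$ and $m_j\ge m$, Proposition 1 gives $EL(z_j)-L(\theta^*)\le C\Lambda(j+1)^2Q_n(m_j)$. For $j=J$ it gives $C\Lambda Q_n(p)$. Apply these bounds with $j=J$ and with $j=\min(\lceil\log_2m\rceil,J)$. The second choice increases $K$ by a factor of at most four, and hence $Q_n$ by a factor of at most $C$. Strong convexity converts the excess loss into the stated MSE. Q.E.D.

## VI. Concluding Remarks

Under A1–A4 and (3.3), the best attainable error is the smallest of four explicit rates, and a two-measurement recursion attains it. The intermediate rates arise because smoothness along the axes and smoothness along arbitrary directions jointly limit how far mixed derivatives can accumulate. The same limit applies to the original SPSA approximation.

The results are theoretical and concern orders of magnitude. The derivative bounds are global, the smoothness $s$ is an integer, and the dependence on $\Lambda/\mu$ is not shown to be sharp. Three questions remain open. One is the rate below the threshold (3.3) when $m$ is small. Another is the cost of an unknown basis when $\beta_4$ is the smallest term. The last is whether the logarithmic factor in Proposition 3 can be removed.
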